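# Co-Training and Iteration: How Many Rounds Does Expansion Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-training, two learners that see different views of the same unlabeled examples teach each other over several rounds. Balcan, Blum and Yang proved that this works if the positive class is $\epsilon$-expanding and the learners are never confidently wrong, and they proposed expansion as the reason co-training has to iterate. Their theorem is an upper bound for one algorithm. It leaves open whether a cleverer exchange between the views could avoid iteration.

We determine the optimal number of rounds over all algorithms, for arbitrary hypothesis classes. Suppose the classes have size $N$, the initial confident set has mass $\rho$, the target error is $\tau$, and the views may exchange $K$ bits. For every $K$ above a fixed polynomial, the answer is
$$\Theta\left(\min\left\{\frac1\epsilon\log\frac1{\rho\tau},\ \ 1+\frac{\log N}{\log K}\right\}\right).$$
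The lower bound is unconditional. Two new algorithms match it, and neither needs learners that are never confidently wrong. One of them finishes in $2d+2$ rounds on classes of VC dimension $d$, however weak the expansion.

## 1 Introduction

Co-training [7] uses unlabeled examples $\langle x_1,x_2\rangle$ in which either view determines the label. A separate learner works on each view, and the two repeatedly pass predictions to each other. Early analyses did not explain the repetition. Under independence given the label [7] or weak dependence [1], a single exchange is enough.

Balcan, Blum and Yang [5] replaced these assumptions by $\epsilon$-expansion. For learners that can learn from positive data alone, their proof shows that $O(\frac1\epsilon\log\frac1{\rho\tau})$ rounds turn a confident set of mass $\rho$ into a classifier of error $\tau$. (They state the bound with $1/\rho$ in place of $\log(1/\rho)$.) They concluded that expansion accounts for the advantage of iterative over one-shot co-training.

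That conclusion calls for a lower bound, because learners can do much more than pass on the labels they are sure of. They can send soft labels, embeddings or gradients. They can train many speculative hypotheses in parallel, or cluster their data before any label arrives. We allow all of this, with unlimited computation and unlabeled data. We keep only what separates co-training from pooling the features: the views exchange a bounded amount of information. In this model we prove three results.

* **Iteration is necessary.** On every graph of clusters, with a suitable conjunction as the target, no algorithm can move label information faster than one edge per round (Theorem 1). Saving a single round can cost exponentially more communication.
* **Fallible learners cost no extra rounds.** For any classes, $O(\frac1\epsilon\log\frac1{\rho\tau})$ rounds suffice, using only empirical risk minimization in each view (Theorem 2). A learner that fits $g$ to pseudo-labels $\psi$ passes on $2g-\psi$ instead of $g$.
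* **Simple classes need few rounds, whatever the expansion.** With polynomial communication, $2d+2$ rounds suffice for VC dimension $d$ (Theorem 3).

Together they give the formula in the abstract (Theorem 4).

To our knowledge, earlier work has no round lower bound for general co-training algorithms. Wang and Zhou [17] give conditions for the success of the standard procedure, viewed as label propagation. Blum and Mansour [6] give an efficient algorithm for linear separators under weak dependence. Wei et al. [18] and Lang et al. [12] use expansion to bound the error of classifiers that satisfy a consistency objective, and do not count the rounds needed to find them. In distributed convex optimization, Arjevani and Shamir [2] prove multi-round lower bounds with a chain construction, under a structural assumption on the algorithm. Karbasi and Larsen [11] study the analogous question for boosting in an oracle model.

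Our lower bound is in the tradition of pointer chasing [14, 4]. It is closest to the hidden-pointer chasing of Assadi, Chen and Khanna [3], where finding each pointer is itself a hard communication problem. Here each link is a hidden correlation between samples, of the kind studied by Dagan and Shamir [9], and the links form an arbitrary graph. Our first algorithm adapts Peaceman–Rachford splitting [13], and its speed-up resembles that of Szegedy's walk [16]. Its inner loop is the boosting step used for multicalibration [10]. Our second algorithm is inspired by Clarkson's sampling method for linear programs [8].

Section 2 defines the model and the hard instances. Section 3 proves the main result, and Section 4 examines the role of the assumptions.

## 2 Notations, Definitions, and Assumptions

Examples are drawn from a distribution $D$ on $X_1\times X_2$. View $i$ has a class $H_i$ of $\{0,1\}$-valued functions, containing a target $c_i$. We assume that $c_1(x_1)=c_2(x_2)$ almost surely, and write $c$ for this label. Let $p=\Pr(c=1)$, and let $D^+$ and $D^-$ be $D$ conditioned on $c=1$ and on $c=0$. For real functions on $X_1\times X_2$, put
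$$\|f\|_+^2=\mathbb E[c f^2],\qquad \|f\|_-^2=\mathbb E[(1-c)f^2].$$
Logarithms are to base 2, and we make the usual measurability assumptions.

We are given an initial confident set, or *seed*, $S\subseteq\{x_1:c_1(x_1)=1\}$ with $\Pr(x_1\in S)\ge\rho$. In [5] each view has a seed, and the larger of the two has at least half of their combined mass.

### 2.1 Assumption about how the two views interact

**Definition 1** *An $(r,K)$-**protocol** is run by two parties. Party $i$ knows $H_i$ and the $i$th views of a common sample of independent unlabeled examples, one of which is designated the test example. Party 1 also knows $S$. The numerical parameters and a source of randomness are shared. In each of $r$ rounds the parties simultaneously send each other a message. The message lengths are fixed in advance and total at most $K$ bits. The prediction is a function of the messages and the shared randomness. The **error** is the probability that it differs from the label of the test example.*

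The sample size and the computation are unrestricted. The definition covers any procedure that reaches the data through per-view operations, such as training a model, evaluating it or computing a gradient. A parallel batch of operations is a round, and $K$ bounds the total length of the results that are shared. Our own algorithms build a classifier on one view and use the test example only to announce its value in the last round.

### 2.2 The expansion assumption

For $S_i\subseteq X_i$, let $\mathbf S_i$ be the event $x_i\in S_i$.

**Definition 2** ([5]) *A distribution on $X_1\times X_2$ is $\epsilon$-**expanding** if all $S_1,S_2$ satisfy*
$$\Pr(\mathbf S_1\oplus\mathbf S_2)\ge\epsilon\min\left[\Pr(\mathbf S_1\wedge\mathbf S_2),\ \Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})\right].$$

Our algorithms assume that $D^+$ is $\epsilon$-expanding, with $0<\epsilon\le1$. They assume nothing about $D^-$. We use expansion through a form of Cheeger's inequality [15], proved in Appendix A.

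**Lemma 1** *Under an $\epsilon$-expanding distribution, for any $f_i:X_i\to[0,1]$ there is $\lambda\in[0,1]$ with*
$$\mathbb E|f_1-\lambda|+\mathbb E|f_2-\lambda|\le\frac3\epsilon\,\mathbb E|f_1-f_2|,\tag{1}$$
$$\mathbb E(f_1-\lambda)^2+\mathbb E(f_2-\lambda)^2\le\frac{18}{\epsilon^2}\,\mathbb E(f_1-f_2)^2.\tag{2}$$

Applying (2) to $D^+$ and multiplying by $p$ gives the same inequality for $\|\cdot\|_+^2$.

### 2.3 Cluster instances

Our hard instances follow Example 2 of [5]. Let $G$ be a finite bipartite graph with sides $U$ and $V$, whose vertices we call *clusters*. Let $w$ be a distribution with full support on its edges, let $U_0\subseteq U$, and let $B$ be a positive integer. Each cluster $v$ has a secret $s_v\in[B]$. The secrets in $U_0$ equal 1, and the others are independent and uniform.

To draw an example, choose an edge $(u,v)\sim w$ and a uniform label $\ell\in\{0,1\}$. Then choose $y,z\in\{0,1\}^B$ independently and uniformly subject to
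$$y[s_u]=z[s_v]=\ell .$$
The views are $(u,y)$ and $(v,z)$. The class $H_i$ has one hypothesis for each choice of the secrets on side $i$. The seed is $\{(u,y):u\in U_0,\ y[1]=1\}$.

These hypotheses are conjunctions. Give each cluster its own block of $B$ features, and set all features outside an example's block to 1.

**Lemma 2** *If $w$ is $\kappa$-expanding as a distribution on $U\times V$, with $\kappa\le1$, then $D^+$ and $D^-$ are $\kappa/6$-expanding.*

**Proof:** Condition on either label and fix $S_1,S_2$. Let $f_1(u)$ and $f_2(v)$ be the probabilities of $\mathbf S_1$ and $\mathbf S_2$ given the cluster. The views are independent given the edge, so
$$\nu:=\Pr(\mathbf S_1\oplus\mathbf S_2)=\mathbb E[f_1+f_2-2f_1f_2]\ge\mathbb E|f_1-f_2|.$$
By (1), some $\lambda$ satisfies $\Gamma:=\mathbb E|f_1-\lambda|+\mathbb E|f_2-\lambda|\le3\nu/\kappa$. The function $a+b-2ab$ is 1-Lipschitz in each argument on $[0,1]^2$. Hence $\nu\ge2\lambda(1-\lambda)-\Gamma\ge\min(\lambda,1-\lambda)-\Gamma$.

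We also have $\mathbb E[f_1f_2]\le\lambda+\Gamma/2$ and $\mathbb E[(1-f_1)(1-f_2)]\le1-\lambda+\Gamma/2$. The smaller of these is at most $\nu+3\Gamma/2\le6\nu/\kappa$. ∎

## 3 The Main Result

We prove the lower bound and the two upper bounds in turn, and combine them in Section 3.4.

### 3.1 Labels travel one edge per round

The *depth* of a cluster is its distance from $U_0$, possibly infinite. Finite depths are even in $U$ and odd in $V$. The *layer* of an edge is the larger of the depths of its endpoints. The layer of an example is that of its edge.

Fix an $(r,K)$-protocol, its randomness, and the edge $(u_k,v_k)$ of every example $k$. What remains is a deterministic protocol on inputs $Y=(y_k)$ and $Z=(z_k)$. Let $\Pi_t$ be the messages of its first $t$ rounds, and put
$$\xi_k=y_k[s_{u_k}],\qquad \zeta_k=z_k[s_{v_k}].$$
Subscripts ${\le t}$ and ${>t}$ select the examples in those layers.

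Define the *world* $W_t$ by drawing $s$, and then drawing $(Y,Z)$ uniformly subject to $\xi_{\le t}=\zeta_{\le t}$. Write $\mathbb E_t$ for expectation in it. The real world is $W_\infty$, in which $\xi=\zeta$. In every world, each of $Y$ and $Z$ is by itself uniform and independent of $s$.

The inputs that give $\Pi_t=\pi$ form a product set $\mathcal Y_\pi\times\mathcal Z_\pi$. Here $\mathcal Y_\pi$ consists of the inputs on which party 1 sends each of its messages in $\pi$, given the earlier ones. Draw $Y'$ uniformly from the members of $\mathcal Y_{\Pi_t}$ whose bits $\xi'_{\le t}$ equal $\xi_{\le t}$. Let $\alpha_t$ be the total variation distance between the law of $\xi'_{>t}$ and the uniform law. Define $Z'$ and $\beta_t$ in the same way for party 2, and put
$$\Delta_t=\mathbb E_t[\alpha_t+\beta_t].$$
We use two facts and their counterparts for party 2.

* **(a)** The quantity $\alpha_t$ is a function of $(Y,\Pi_{t-1},s)$, and it is the same function in every world. This is because $\mathcal Y_{\Pi_t}$ does not depend on party 2's message in round $t$.
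* **(b)** In $W_j$ with $j\le t$, the law of $Y$ given $(s,\Pi_t,\xi_{\le t})$ is that of $Y'$. In $W_t$, given the same variables, $Y$ and $Z$ are independent with the laws of $Y'$ and $Z'$. This is because, once $\xi_{\le t}$ is fixed, no constraint involves both inputs.

**Lemma 3** *For $t\le j\le\infty$, the laws of $(Y,\Pi_t,s)$ in $W_j$ and in $W_t$ are within total variation distance $\Delta_t$. The same holds for $(Z,\Pi_t,s)$.*

**Proof:** Let $I$ be the set of examples with layer in $(t,j]$. The likelihood ratio of $W_j$ to $W_t$ is $2^{|I|}\mathbf 1[\xi_I=\zeta_I]$. Let $b$ be the density of $\zeta'_I$ with respect to the uniform law. By (b), the likelihood ratio for $(Y,\Pi_t,s)$ is $b(\xi_I)$. So the distance equals
$$\mathbb E_t\max(1-b(\xi_I),0).$$
Condition on $(s,\Pi_t,\xi_{\le t})$, which determines $b$. The function $\max(1-b,0)$ takes values in $[0,1]$ and has uniform average at most $\beta_t$. By (b), $\xi_I$ is within distance $\alpha_t$ of uniform. The conditional expectation is therefore at most $\alpha_t+\beta_t$. ∎

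**Lemma 4** *Let $\eta=\sqrt{K\ln2/(2B)}$ and $j\le t$. If every edge of layer greater than $t$ has its $U$-endpoint at depth greater than $j$, then $\mathbb E_j\alpha_t\le\eta$. The same holds for $V$ and $\beta_t$.*

**Proof:** Work in $W_j$, and measure information in nats. By (b), Pinsker's inequality and Jensen's inequality,
$$2(\mathbb E_j\alpha_t)^2\le I(\xi_{>t};\Pi_t\mid s,\xi_{\le t})\le I(\xi_{>t};\Pi_t\mid s,Y_{\le t}).$$
The second step holds because $\xi_{>t}$ is uniform under either conditioning, and $(s,Y_{\le t})$ determines $\xi_{\le t}$.

Split $s$ into the secrets $s^{in}$ at depth at most $j$ and the remaining secrets $s^{out}$. In $W_j$, $s^{out}$ is uniform and independent of $(Y,Z,s^{in})$. By hypothesis, $\xi_{>t}$ consists of entries of $Y_{>t}$ whose positions are determined by $s^{out}$. Let $\xi^\sigma$ denote these entries when $s^{out}=\sigma$. The last mutual information is then the average over $\sigma$ of
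$$I(\xi^\sigma;\Pi_t\mid s^{in},Y_{\le t}).$$
Let $\sigma+i$ be the result of adding $i$ to every coordinate modulo $B$. The vectors $\xi^{\sigma+1},\dots,\xi^{\sigma+B}$ use disjoint entries of $Y_{>t}$, so they are independent given $(s^{in},Y_{\le t})$. Their mutual informations with $\Pi_t$ therefore sum to at most $H(\Pi_t)\le K\ln 2$. Hence the average is at most $K\ln2/B$. ∎

**Theorem 1** *Consider any $G,w,U_0,B$ and any $(r,K)$-protocol. Given that the test example lies on a particular edge of layer greater than $r$, the prediction is correct with probability at most*
$$\frac12+3r\sqrt{K/B}.$$
*The probability is over the secrets, the examples and the protocol's randomness.*

**Proof:** Clearly $\Delta_0=0$. We claim that $\Delta_t\le\Delta_{t-1}+2\eta$ for $t\ge1$.

Suppose $t$ is even. An edge of layer greater than $t$ has both endpoints at depth at least $t$. By parity, its $V$-endpoint has depth greater than $t$. So Lemma 4 gives
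$$\mathbb E_t\beta_t\le\eta,\qquad \mathbb E_{t-1}\alpha_t\le\eta.$$
By (a) and Lemma 3, $\mathbb E_t\alpha_t\le\mathbb E_{t-1}\alpha_t+\Delta_{t-1}$, and the claim follows. For odd $t$, exchange the roles of the parties. Thus $\Delta_r\le2r\eta$.

Let $k$ be the test example. By (b), in $W_r$ the prediction equals $\xi_k$ with probability at most $1/2+\Delta_r$. This event is determined by $(Y,\Pi_r,s)$. By Lemma 3, its probability in $W_\infty$ is at most $1/2+2\Delta_r\le1/2+3r\sqrt{K/B}$. Finally, average over the edges and the randomness that we fixed. ∎

Ordinary co-training matches this bound on every graph. Let each party keep the conjunction of all features that equal 1 on every positive example it knows of, counting the whole seed for party 1. This hypothesis is never confidently wrong. In each round, each party marks the examples it is confident about in a fresh batch of size $O(w_{\min}^{-1}\log(|G|B/\delta))$.

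With probability $1-\delta$, for every $t$, all secrets at depth $t$ are identified by the end of round $t$. In round $r$ the parties can therefore announce the correct label on every edge of layer at most $r$, predicting negative when neither is confident.

So fix $G,w,U_0$ and $r$, and let $B\to\infty$ with $\log B\ll K\ll B$. Then *the best possible error in $r$ rounds tends to half the weight of the edges beyond layer $r$, and ordinary co-training attains it.*

### 3.2 Reflected co-training

We now turn to arbitrary classes of size at most $N$. They need not be learnable from positive data, so we ask much less of a learner. Call $g:X_i\to[0,1]$ a *$\gamma$-fit* to a real function $\psi$ on $X_1\times X_2$ if
$$\mathbb E[A\,(\psi-g)(a-g)]\le\gamma\quad\text{for all }h\in H_i,\ A\in\{h,1-h\},\ a\in\{0,1\}.\tag{3}$$
By linearity, (3) then holds for all $a\in[0,1]$.

**Lemma 5** *Suppose $|\psi|\le M$, where $M\ge1\ge\gamma$. From $O((M/\gamma)^4\log(N/\delta))$ examples $(x_i,\psi(x))$, party $i$ can find a $\gamma$-fit with probability $1-\delta$. It uses $O(M^2/\gamma^2)$ calls to weighted empirical risk minimization over $H_i$.*

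**Proof:** Start with $g=0$. While some pair $(A,a)$ gives the left side of (3) an empirical value above $\gamma/2$, replace $g$ by $g+\frac\gamma2A(a-g)$. Finding the best pair takes four weighted risk minimizations.

Each update keeps $g$ in $[0,1]$. It lowers the empirical mean of $(\psi-g)^2$ by at least $\gamma^2/4$, so there are at most $n=\lceil4M^2/\gamma^2\rceil$ updates. At most $(4N+1)^{n+1}$ triples $(g,A,a)$ can arise. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all their empirical values are within $\gamma/2$ of the true ones. ∎

The algorithm has $J$ *phases* of $2T$ rounds each, and starts from $f^0=\mathbf 1_S$. Phase $j$ begins with the pseudo-labels $\psi_0=f^{j-1}$. For $t=1,\dots,2T$, one party computes a $\gamma$-fit $g_t$ to $\psi_{t-1}$. This is party 2 for odd $t$ and party 1 for even $t$. The pseudo-labels are then *reflected*:
$$\psi_t=2g_t-\psi_{t-1}.$$
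The phase outputs $f^j=(g_2+g_4+\dots+g_{2T})/T$, a function from $X_1$ to $[0,1]$. The final classifier predicts positive when $f^J(x_1)\ge\rho/8$.

Each $\psi_t$ is the sum of a function of $x_1$ known to party 1 and a function of $x_2$ known to party 2. A fit therefore takes one message, in which the other party evaluates its summand on a fresh batch.

**Lemma 6** *Let $T\ge10/\epsilon$, and put $\sigma_j=\min_{a\in[0,1]}\|f^j-a\|_+$. If all fits in phase $j$ succeed, then*
$$\|f^j\|_-^2\le\|f^{j-1}\|_-^2+8T\gamma,\qquad \|f^j-1\|_+^2\le\|f^{j-1}-1\|_+^2+8T\gamma,$$
$$\sigma_j^2\le(\sigma_{j-1}^2+8T\gamma)/4 .$$

**Proof:** For any constant $a$,
$$(\psi_t-a)^2-(\psi_{t-1}-a)^2=4(\psi_{t-1}-g_t)(a-g_t).$$
Apply (3) with $A=c_i$ and with $A=1-c_i$. For all $t\le2T$ and $a\in[0,1]$ we get
$$\|\psi_t-a\|_\pm^2\le\|\psi_0-a\|_\pm^2+8T\gamma.\tag{4}$$
Since $g_t=(\psi_{t-1}+\psi_t)/2$, the function $f^j$ is the average of $\psi_1,\dots,\psi_{2T}$. The first two claims follow from (4) by convexity.

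Now let $\tilde f=(g_1+g_3+\dots+g_{2T-1})/T$. This is a function of $x_2$, and it is the average of $\psi_0,\dots,\psi_{2T-1}$. Thus
$$f^j-\tilde f=\frac{\psi_{2T}-\psi_0}{2T}.$$
Use (2), and then (4) with the constant $a$ that attains $\sigma_{j-1}$:
$$\sigma_j\le\frac5\epsilon\|f^j-\tilde f\|_+\le\frac{5}{2\epsilon T}\big(\|\psi_{2T}-a\|_++\|\psi_0-a\|_+\big)\le\frac12\sqrt{\sigma_{j-1}^2+8T\gamma}.\qquad∎$$

**Theorem 2** *For any classes of size at most $N$, reflected co-training has error at most $\tau$ after $O(\frac1\epsilon\log\frac2{\rho\tau})$ rounds. Its communication, sample size and number of risk minimizations are at most $\mathrm{poly}(\frac1{\epsilon\rho\tau})\log N$.*

**Proof:** Put $\mu=\rho^2\tau/384$, and let $J$ be the least integer with $4^{-J}\le\mu$. Let $T$ and then $1/\gamma$ be the least powers of two with $T\ge10/\epsilon$ and $8TJ\gamma\le\mu$.

We always have $|\psi_t|\le5T$. By Lemma 5, all $2TJ$ fits succeed with probability $1-\tau/2$ within the stated resources. All values sent are dyadic rationals of length $\mathrm{poly}(T/\gamma)$, so they can be sent exactly.

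Initially $\|f^0\|_-=0$, $\|f^0-1\|_+^2\le p-\rho$ and $\sigma_0\le 1$. Lemma 6 gives
$$\|f^J\|_-^2\le\mu,\qquad\|f^J-1\|_+^2\le p-\rho+\mu,\qquad\sigma_J^2\le2\mu.$$
Let $a$ be the mean of $f^J$ under $D^+$, so that $\sigma_J=\|f^J-a\|_+$. The middle inequality implies $p(1-a)^2\le p-\rho/2$, and hence $a\ge\rho/4$.

A misclassified positive example therefore has $|f^J-a|\ge\rho/8$. A misclassified negative example has $f^J\ge\rho/8$. By Markov's inequality, their total mass is at most $64\cdot3\mu/\rho^2=\tau/2$. ∎

Section 4 of [5] predicts that the mistakes of fallible learners grow exponentially under ordinary co-training. In (4) they only add up.

### 3.3 Co-training by elimination

The second algorithm narrows down the hypotheses of one view. Let $H_1^S$ be the hypotheses in $H_1$ that equal 1 on $S$. Put $\delta=\tau/16$ and $\Lambda=576/(\epsilon^2\delta^2\rho)$. For $f\in\mathrm{conv}\,H_1^S$ and $f'\in\mathrm{conv}\,H_2$, define the convex function
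$$F(f,f')=\mathbb E f'+\Lambda\,\mathbb E(f-f')^2 .$$
Note that $F(c_1,c_2)=p$.

**Lemma 7** *If $F(f,f')\le p+3\delta$, then $\mathbf 1[f'\ge1/2]$ has error at most $\tau/2$.*

**Proof:** We have $\mathbb E(f-f')^2\le2/\Lambda$. By (2), some $\lambda$ has both $\|f-\lambda\|_+$ and $\|f'-\lambda\|_+$ at most $6/(\epsilon\sqrt\Lambda)=\delta\sqrt\rho/4$. Since $f=1$ on $S$, it follows that $1-\lambda\le\delta/4$. Hence $\mathbb E[c(1-f')]\le\|1-f'\|_+\le\delta/2$, and
$$\mathbb E|f'-c|=\mathbb Ef'-p+2\,\mathbb E[c(1-f')]\le4\delta.$$
Thresholding at $1/2$ at most doubles this. ∎

The algorithm uses a single sample of size $m$. Let $\hat F$ be the empirical version of $F$, and $\langle\cdot,\cdot\rangle$ the empirical mean of a product. A *pattern* is the restriction of a hypothesis to the sample. Party 1 keeps a list, which initially holds all patterns of $H_1^S$. A *stage* takes two rounds:

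1. Party 1 sends $q$ independent uniform draws $h_1,\dots,h_q$ from its list. If the list is empty, it sends arbitrary patterns of $H_1^S$.
2. Party 2 picks $j\in[q]$ uniformly. It minimizes $\hat F$ over $\mathrm{conv}\{h_1,\dots,h_j\}\times\mathrm{conv}\,H_2$, breaking ties by a fixed rule. It stores the solution $(f,f')$ and sends its values on the sample.

Define the *gain* of a pattern $h$ to be $2\Lambda\langle f-f',f-h\rangle$. With $O(\log(\Lambda/\delta))$ bits per value, party 1 can estimate all gains to within $\delta/4$. It keeps only the patterns whose estimated gain exceeds $\delta/2$.

**Lemma 8** *If a stage removes the pattern of $c_1$, its solution has $\hat F(f,f')\le\hat F(c_1,c_2)+\delta$. The expected fraction of a nonempty list that survives a stage is at most $Q/q$, where $Q=128\Lambda^2/\delta^2$.*

**Proof:** Since $f'$ is optimal over all of $\mathrm{conv}\,H_2$, the derivative of $\hat F$ in the direction $c_2-f'$ is nonnegative. Its derivative in the direction $c_1-f$ is minus the gain of $c_1$. By convexity, that gain is at least $\hat F(f,f')-\hat F(c_1,c_2)$. A removed pattern has gain at most $\delta$, which proves the first claim.

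A surviving pattern $h$ has gain above $\delta/4$. Moving $f$ a fraction $\delta/(8\Lambda)$ of the way towards $h$ then lowers $\hat F$ by at least $\delta^2/(64\Lambda)$.

Imagine one more draw $h_{q+1}$. The optimum over the first $j$ draws is nonincreasing in $j$ and lies in $[0,2\Lambda]$. So there are at most $Q$ indices $j\le q$ for which $h_{j+1}$ would survive the $j$th solution. But $h_{j+1}$ is a uniform member of the list, independent of that solution. Averaging over $j$ proves the second claim. ∎

**Theorem 3** *Let both classes have VC dimension at most $d$. There is $P=\mathrm{poly}(\frac d{\epsilon\rho\tau})$ such that, for every $K\ge2P$, error $\tau$ is achievable with $K$ bits in at most*
$$2\left\lceil\frac{\log(4N_1/\tau)}{\log(K/P)}\right\rceil\ \text{rounds},\qquad\text{where }N_1=\min\{|H_1|,P^d\}.$$
*In particular, $2d+2$ rounds suffice when $K\ge P^2$.*

**Proof:** Products of two members of $H_1\cup H_2$ form a class of VC dimension $O(d)$. Take $m=O((\Lambda/\delta)^2(d+\log\frac1\tau))$. With probability $1-\tau/4$, the empirical means of all these products are accurate to within $\delta/(1+4\Lambda)$. Expanding the square then gives $|\hat F-F|\le\delta$ on the convex hulls.

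By Sauer's lemma, the list initially has at most $N_0=\min\{|H_1|,(m+1)^d\}$ patterns. Suppose $q\ge2Q$, and run $n=\lceil\log(4N_0/\tau)/\log(q/Q)\rceil$ stages. By Lemma 8, the expected size of the final list is at most $\tau/4$. So with probability $1-\tau/4$ the list is empty, and some stage has removed $c_1$.

On these two events, the stored solution with the least $\hat F$ has $F\le p+3\delta$, and Lemma 7 applies. Party 2 need not send its last reply, and announces its prediction instead. This gives error at most $\tau$ in $2n$ rounds.

Since $n\le\lceil\log(4(m+1)^d/\tau)\rceil$, the communication is at most $qP_0$ for some $P_0=\mathrm{poly}(\frac d{\epsilon\rho\tau})$. Take $q=\lfloor K/P_0\rfloor$ and $P=\max\{2QP_0,\ m+1,\ 4/\tau\}$. Then $q/Q\ge K/P\ge2$ and $N_0\le N_1$, and both claims follow. ∎

This algorithm lists the patterns of a class, so it is not computationally efficient in general.

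### 3.4 The optimal number of rounds

Let $R$ be the least $r$ for which some $(r,K)$-protocol has error at most $\tau$ on every instance with $|H_1|,|H_2|\le N$, seed mass at least $\rho$, and $\epsilon$-expanding $D^+$.

**Theorem 4** *There is an absolute constant $C$ with the following property. If $N\ge2$, $\epsilon\le1/6$, $\rho,\tau\le1/100$ and $K\ge\left(\frac{\log N}{\epsilon\rho\tau}\right)^C$, then*
$$R=\Theta\left(\min\left\{\frac1\epsilon\log\frac1{\rho\tau},\ \ 1+\frac{\log N}{\log K}\right\}\right).$$
*The implied constants are absolute. The lower bound holds even if the targets are conjunctions and $D^-$ is also $\epsilon$-expanding.*

**Proof:** Theorem 2 gives the first upper bound. Theorem 3 gives the second, since $d\le\log N$ and $P\le\sqrt K$ for large $C$.

For the lower bound, put $\kappa=6\epsilon$ and $\theta=5\min(\rho,\tau)$. Take any integer $L$ with
$$1\le L\le L_0:=\frac1{24\epsilon}\ln\frac1{\rho\tau}.$$
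Let $G$ be a path with $L$ edges. For each $1\le j<L$, give the first $j$ edges total weight $\theta(1+\kappa)^{j-1}$. Give the remaining weight to the last edge. Since $\theta e^{\kappa L_0}\le5\sqrt{\min(\rho,\tau)}\le1/2$, the last edge has weight at least $1/2$.

This distribution is $\kappa$-expanding. Indeed, fix a set of vertices. If it cuts no edge, the minimum in Definition 2 is zero. If it cuts the last edge, the cut has weight at least $1/2$. Otherwise let $j$ be the last edge it cuts. The later edges lie all inside or all outside the set, so the minimum is at most the weight of the first $j-1$ edges. Edge $j$ has at least $\kappa$ times that weight. By Lemma 2, $D^+$ and $D^-$ are therefore $\epsilon$-expanding.

Let $U_0$ consist of the endpoint of the path at the light end if $\rho\le\tau$, and at the heavy end otherwise. In both cases the seed has mass at least $\rho$. The edge at the opposite end has layer $L$ and weight greater than $4\tau$.

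Suppose $B\ge144L^2K$ and $r<L$. By Theorem 1, every $(r,K)$-protocol errs on that edge with probability at least $1/4$. So its error exceeds $\tau$ for some choice of the secrets. The classes have sizes
$$|H_1|=B^{\lfloor L/2\rfloor},\qquad|H_2|=B^{\lceil L/2\rceil}.\tag{5}$$
For large $C$ we may take $B=K^4$. This gives $R\ge\min\{\lfloor L_0\rfloor,\lfloor\log N/(4\log K)\rfloor\}$. Finally, $L_0\ge2$, and $R\ge1$ because a protocol with no rounds has error $1/2$ on a single edge. ∎

When the number of rounds is fixed, the two bounds even agree in the exponent.

**Corollary 1** *Fix $\epsilon,\rho,\tau$ as above, and an even $r$ with $2\le r\le L_0-1$. On instances with $|H_1|\le N$ and $|H_2|\le N^2$, the least communication that achieves error $\tau$ in $r$ rounds is $N^{2/r}$, up to a factor polylogarithmic in $N$.*

**Proof:** For the upper bound, use Theorem 3 with $K=\lceil2P(4N/\tau)^{2/r}\rceil$. For the lower bound, take $L=r+1$ and $B=\lfloor N^{2/r}\rfloor$ in the construction above. By (5) the classes have the allowed sizes, and success requires $K>B/(144L^2)$. ∎

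## 4 The Role of the Assumptions

Our setting differs from that of [5] in two ways. We do not assume learnability from positive data, and we assume expansion for all sets, where [5] needs it only for sets in the hypothesis classes. We show that the first difference is not the source of the lower bound, and that the second is needed for the upper bounds.

### 4.1 Classes that are easy to learn from positive data

Conjunctions can be learned from positive data, but the worst-case sample size grows linearly with $B$. We can make this dependence logarithmic.

**Proposition 1** *Fix $G,w,U_0,B$, a sample size $m$, and $\delta\in(0,1/2)$. There is a distribution over instances for which Lemma 2 holds, and for which Theorem 1 holds with an additional $\delta$ against protocols using at most $m$ examples. In every such instance, each $H_i$ lies in an intersection-closed class of VC dimension $O(|G|\log(|G|Bm/\delta))$.*

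**Proof:** Replace the cube $\{0,1\}^B$ in each cluster by the rows of an $M\times B$ table, where $M$ is even. The columns are independent, uniformly random balanced vectors. Each table is part of its owner's class and is not given to the other party. An example with label $\ell$ picks, at each end of its edge, a uniform row with $\ell$ in the secret column. The proof of Lemma 2 is unchanged.

Given a sample from the original instance, each party can place its vectors in distinct random rows and complete its tables at random. In a true table instance, a row repeats with probability $O(m^2/M)$. The sampled entries of each non-secret column are draws without replacement from a balanced urn. Given the sampled rows and their entries, the rest of each column is a uniform balanced completion. So the simulation is within total variation distance $O(Bm^2/M)$, and Theorem 1 carries over.

If conjunctions shatter $k$ rows of a table, then for each of these rows some column is 0 on it and 1 on the other $k-1$. For $k\le M/4$, this has probability at most $(MB)^k(2/3)^{k^2}$. Take $M$ to be a large enough polynomial in $|G|Bm/\delta$, and $k$ a large enough multiple of $\log M$. With probability $1-\delta/2$, no table has $k$ shattered rows. Condition on this event. ∎

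In an intersection-closed class, the smallest hypothesis containing the positive examples is a PAC learner with one-sided error. Its sample size is governed by the VC dimension. The proposition therefore shows that the number of rounds given by the proof in [5] is optimal under that paper's own hypotheses.

### 4.2 Expansion with respect to the hypothesis classes only

**Proposition 2** *There are instances with classes of size $N$ and seed mass $1/2$, in which $D^+$ satisfies Definition 2 with $\epsilon=1$ for all $S_i\in H_i$, but error below $1/8$ requires $\Omega(N^{1/3})$ bits in any number of rounds.*

**Proof:** With probability $1/2$, the example is a fixed positive pair $\langle *,*\rangle$. The point $*$ forms the seed and belongs to every hypothesis. Otherwise the example comes from a cluster instance with one edge, $U_0=\emptyset$ and $B=N$.

If both hypotheses are correct, the minimum in Definition 2 is zero. Otherwise, under $D^+$, they disagree with probability $1/6$ and are both 0 with probability at most $1/12$.

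The edge has infinite layer, and we may assume $r\le K$ by dropping empty rounds. The parties can simulate the examples $\langle *,*\rangle$ with shared randomness. By Theorem 1, the error is at least $\frac12\left(\frac12-3\sqrt{K^3/N}\right)$. ∎

## 5 Conclusions

When the hypothesis classes are large compared with what the views exchange, expansion forces co-training to iterate. The number of rounds is then $\Theta(\frac1\epsilon\log\frac1{\rho\tau})$, and additional unlabeled data or computation does not lower it. Reflecting the pseudo-labels attains this number with learners that may be confidently wrong. For smaller classes, the number of rounds is instead $\Theta(1+\log N/\log K)$, whatever the expansion.

These results concern views that agree exactly, and the lower bound does not apply to algorithms that pool the raw features. We leave open the optimal number of rounds for noisy views, and whether elimination can be made computationally efficient for natural classes.

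## A From sets to functions

**Proof of Lemma 1:** Suppose $\Pr(\mathbf S_1)+\Pr(\mathbf S_2)\le1$. Then $\Pr(\mathbf S_1\wedge\mathbf S_2)\le\Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})$, so expansion gives
$$\Pr(\mathbf S_1)+\Pr(\mathbf S_2)=2\Pr(\mathbf S_1\wedge\mathbf S_2)+\Pr(\mathbf S_1\oplus\mathbf S_2)\le\frac3\epsilon\Pr(\mathbf S_1\oplus\mathbf S_2).$$
Let $\lambda$ be a median of the equal mixture of the laws of $f_1$ and $f_2$. Let $\varphi_i$ be a bounded function of $x_i$ with the same sign as $f_i-\lambda$. For every $t>0$, the inequality applies to the sets $\{\varphi_i>t\}$ and to the sets $\{\varphi_i<-t\}$. Integrating both over $t$ and adding yields
$$\mathbb E|\varphi_1|+\mathbb E|\varphi_2|\le\frac3\epsilon\,\mathbb E|\varphi_1-\varphi_2|.$$
Taking $\varphi_i=f_i-\lambda$ gives (1).

For (2), take $\varphi_i=(f_i-\lambda)|f_i-\lambda|$, so that
$$|\varphi_1-\varphi_2|\le|f_1-f_2|\,\big(|f_1-\lambda|+|f_2-\lambda|\big).$$
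Write $\Sigma$ for the left side of (2). The Cauchy–Schwarz inequality gives $\Sigma\le\frac3\epsilon\sqrt{2\Sigma\,\mathbb E(f_1-f_2)^2}$, which rearranges to (2). ∎
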